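\documentclass[10pt, letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks[1]

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\OT}{\operatorname{OT}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\title[Quantum Sinkhorn divergences]{Sinkhorn divergences for entropically regularised quantum optimal transport and the rigidity of the swap cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Debiasing entropically regularised optimal transport gives the Sinkhorn divergence, which for probability measures is positive definite for a large class of costs. We determine when this remains true for density matrices, with couplings defined by partial traces and a cost operator that is symmetric in the two factors. In every finite dimension $d\geq 4$ and for every fixed regularisation parameter $\eps>0$, the divergence is positive definite if and only if the cost is, up to one-body terms, a positive multiple of the antisymmetric projection. We also find all symmetric costs for which it is non-negative in these dimensions. For the antisymmetric projection we show that the divergence is convex in each argument, and we determine it up to factors that depend neither on $d$ nor on $\eps$.
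\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Entropically regularised quantum optimal transport minimises a free energy over the states of a composite system with two prescribed partial traces. Duality and a Sinkhorn algorithm for this problem are due to \cite{FGP23}, see also \cite{CGMP24}. Randig and von Renesse \cite{RvR25} derived a linearly convergent block gradient ascent from bounds on the Hessian of the dual functional.

The number that these methods compute is not yet a measure of discrepancy between two states, since it need not vanish, or even be minimal, when the states agree. For probability measures the remedy is to subtract the self-transport values \cite{GPC18}. By a theorem of Feydy et al.\ \cite{FSV+19}, the resulting Sinkhorn divergence is positive definite and convex in each argument whenever $c$ is a Lipschitz cost on a compact space and $e^{-c/\eps}$ is a positive universal kernel. This covers the squared Euclidean distance, and it is the basis for using entropic transport as a loss function.

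We ask which cost operators have the same properties. Near the diagonal, positivity is governed by the sign of the off-diagonal block of the Hessian studied in \cite{RvR25}. This sign condition turns out to be very restrictive. In dimension $d\geq4$, and up to scaling and one-body terms, exactly one symmetric cost gives a positive definite divergence, namely the projection onto the antisymmetric subspace. We call it the swap cost. In particular, the divergence takes negative values at every $\eps>0$ for the quadratic cost of Golse, Mouhot and Paul \cite{GMP16}. For the swap cost we prove convexity in each argument and a two-sided estimate that is uniform in the dimension and in $\eps$.

To our knowledge the debiased quantum problem has not been studied for $\eps>0$. Without regularisation, the swap cost and its relation to the fidelity appear in \cite{CHL+19, ZYYY22, FECZ22}. De Palma and Trevisan \cite{DPT21} transpose one of the marginals and prove, again for $\eps=0$, that their debiased quadratic costs are non-negative. For comparison we extend this to $\eps>0$, using the reflection positivity inequality of Dyson, Lieb and Simon \cite{DLS78}. Two ideas are taken from \cite{FSV+19}: testing the dual problem with the self-potentials, and obtaining convexity from a variational formula for the self-transport value. Our trial coupling for the upper bound is an operator scaling in the spirit of \cite{GP15}.

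\section{Setting and presentation of the results}

\subsection{States and costs}
Let $\HH$ be a complex Hilbert space of finite dimension $d$. As in \cite{RvR25}, $H(\HH)$ denotes the self-adjoint operators, $\mathfrak P(\HH)$ the states, and $U\oplus V=U\otimes\id+\id\otimes V$. We write $\Gamma\mapsto(\rho,\sigma)$ if $\tr_2\Gamma=\rho$ and $\tr_1\Gamma=\sigma$. Further, $A_1=A\otimes\id$ and $A_2=\id\otimes A$, and $\|\cdot\|_\F$ is the Frobenius norm. For vectors we abbreviate $x\otimes y$ to $xy$. Inner products are linear in the second argument.

Let $\Sigma(xy)=yx$ be the swap operator. A cost $C\in H(\HH\otimes\HH)$ is \emph{symmetric} if $\Sigma C\Sigma=C$. Two examples are
\[
P_-=\tfrac12(\id-\Sigma)\qquad\text{and}\qquad \Pi_\omega=|\omega\omega\rangle\langle\omega\omega|\quad\text{for a unit vector }\omega .
\]
We write $C\sim C'$ if $C-C'$ is a \emph{one-body term} $B\oplus B$ with $B\in H(\HH)$.

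\subsection{Primal and dual problem}
Put $S(\Gamma)=\tr(\Gamma\log\Gamma)$. For $\eps>0$ let
\begin{align*}
\OT(\rho,\sigma)&=\min\{\tr(C\Gamma)+\eps S(\Gamma):\Gamma\in\mathfrak P(\HH\otimes\HH),\ \Gamma\mapsto(\rho,\sigma)\},\\
D(U,V)&=\tr(U\rho)+\tr(V\sigma)-\eps Z(U,V)+\eps,
\end{align*}
where $Z(U,V)=\tr\exp((U\oplus V-C)/\eps)$. We use \cite[Theorem 2.1]{FGP23} in the following form.

\begin{thm}[Duality]\label{thm:duality}
For positive definite states $\rho,\sigma$ one has $\OT(\rho,\sigma)=\max D$. For every maximiser $(U,V)$, the optimal coupling is $\exp((U\oplus V-C)/\eps)$.
\end{thm}

\subsection{The Sinkhorn divergence}
For a symmetric cost define
\[
\Delta_\eps(\rho,\sigma)=\OT(\rho,\sigma)-\tfrac12\OT(\rho,\rho)-\tfrac12\OT(\sigma,\sigma).
\]
This quantity is unchanged if a one-body term is added to $C$, or if $S(\Gamma)$ is replaced by the mutual information $S(\Gamma)-S(\rho)-S(\sigma)$. We call $\Delta_\eps$ \emph{positive definite} if $\Delta_\eps(\rho,\sigma)>0$ for all $\rho\neq\sigma$.

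The function $\OT$ is finite, convex and lower semicontinuous, hence continuous on segments. Replacing each state $\rho$ by $(1-s)\rho+s\id/d$ and letting $s\to0$, we may therefore assume positive definite states when proving non-strict inequalities for $\Delta_\eps$.

For such a state, symmetry and concavity of $D$ give a maximiser of the form $(U_\rho,U_\rho)$ for the marginals $(\rho,\rho)$. This \emph{self-potential} satisfies $Z(U_\rho,U_\rho)=1$ and $\OT(\rho,\rho)=2\tr(U_\rho\rho)$. Consequently
\begin{equation}\label{eq:self}
\Delta_\eps(\rho,\sigma)\geq\eps\bigl(1-Z(U_\rho,U_\sigma)\bigr).
\end{equation}

\subsection{Classification theorem}

\begin{thm}[Rigidity of the swap cost]\label{thm:class}
Let $d\geq4$, fix $\eps>0$ and let $C$ be symmetric.
\begin{enumerate}
\item $\Delta_\eps$ is non-negative if and only if $C\sim\kappa P_-$ or $C\sim-\kappa\Pi_\omega$ for some $\kappa\geq0$ and some unit vector $\omega$.
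\item $\Delta_\eps$ is positive definite if and only if $C\sim\kappa P_-$ for some $\kappa>0$.
\end{enumerate}
For $d=3$, non-negativity of $\Delta_\eps$ still implies $C\sim\kappa P_-+\eta\Pi_\omega$ with $\kappa\geq0$ and $\eta\in\R$.
\end{thm}

We do not decide which pairs with $\kappa\eta\neq0$ occur for $d=3$, and we do not classify the case $d=2$. The theorem concerns the sign only, and the negative values found in its proof can be very small.

Necessity rests on the next lemma. Since $\Delta_\eps/\eps$ is the divergence $\Delta_1$ of the cost $C/\eps$, we state it for $\eps=1$.

\begin{lemma}[Sign of the mixed block of the Hessian]\label{lem:hessian}
If $C$ is symmetric and $\Delta_1\geq0$, then for all $W,A\in H(\HH)$
\[
\chi(W,A):=\partial_s\partial_{s'}\big|_{s=s'=0}\log\tr\exp\bigl(-W\oplus W-C-sA_1-s'A_2\bigr)\geq0 .
\]
\end{lemma}

\subsection{The divergence of the swap cost}

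\begin{thm}[Convexity and two-sided estimate]\label{thm:swap}
Let $C=P_-$, let $d$ be finite and let $\eps>0$. Then $\Delta_\eps$ is convex in each argument. For all states $\rho,\sigma$ one has
\[
10^{-4}\,\mathcal E_\eps(\rho,\sigma)\leq\Delta_\eps(\rho,\sigma)\leq18\,\mathcal E_\eps(\rho,\sigma),
\]
where
\[
\mathcal E_\eps(\rho,\sigma)=\|\rho-\sigma\|_\F^2+\tanh\Bigl(\frac1{2\eps}\Bigr)\|\sqrt\rho-\sqrt\sigma\|_\F^2 .
\]
\end{thm}

The constants are not optimised. As $\sqrt{\mathcal E_\eps}$ is a metric, $\sqrt{\Delta_\eps}$ satisfies the triangle inequality up to a universal factor. As $\|\rho-\sigma\|_1\leq2\|\sqrt\rho-\sqrt\sigma\|_\F$, it also controls the trace distance with no loss in the dimension.

\subsection{Transposed marginals}
The rigidity is specific to the couplings used above. Fix an orthonormal basis and let $\bar A$ be the complex conjugate of $A$, so that $\bar\sigma=\sigma^\top$. The convention of \cite{DPT21} leads to
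\[
\Delta^\top_\eps(\rho,\sigma)=\OT(\rho,\bar\sigma)-\tfrac12\OT(\rho,\bar\rho)-\tfrac12\OT(\sigma,\bar\sigma).
\]

\begin{proposition}[Transposed marginals]\label{prop:transposed}
Let $C\in H(\HH\otimes\HH)$ satisfy $\Sigma\bar C\Sigma=C$. Then $\Delta_\eps^\top\geq0$ for all $\eps>0$ if and only if
\[
C=\sum_k(R_k\otimes\id-\id\otimes\bar R_k)^2+B\oplus\bar B
\]
with finitely many $R_k\in H(\HH)$ and $B\in H(\HH)$. In this case
\[
\Delta_\eps^\top(\rho,\sigma)\geq\sum_k\bigl(\tr R_k(\rho-\sigma)\bigr)^2 .
\]
\end{proposition}

The matrix inequalities used below are collected in Appendix \ref{app}.

\section{Proof of Lemma \ref{lem:hessian} and Theorem \ref{thm:class}}

In this section $\eps=1$. A symmetric cost is called \emph{admissible} if $\Delta_1\geq0$. Couplings of states supported in a subspace $\mathcal K$ are supported in $\mathcal K\otimes\mathcal K$. Hence the compression of an admissible cost to $\mathcal K\otimes\mathcal K$ is admissible.

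After proving Lemma \ref{lem:hessian}, we apply it to potentials $W$ with widely separated eigenvalues. The ground state restricts $C$ on the symmetric subspace, and the first excited states restrict it on the antisymmetric subspace. A last test shows that the two remaining terms cannot both be present.

\begin{proof}[Proof of Lemma \ref{lem:hessian}]
Adding multiples of $\id$ to $W$ or $A$ does not change $\chi$, so we work with traceless operators. Optimising over additive constants in Theorem \ref{thm:duality} shows that $\OT$ is the Legendre transform of $\log Z$ on pairs of traceless operators.

Let $\Gamma=e^{U\oplus V-C}/Z(U,V)$. By \eqref{eq:dyson}, the Hessian of $\log Z$ in the direction $(A,B)$ is $\int_0^1\tr(\Gamma^sT\Gamma^{1-s}T)\,ds$, where $T=A\oplus B-\tr(\Gamma(A\oplus B))$. It is therefore positive definite.

Take $U=V=-W$. Then both marginals of $\Gamma$ equal one positive definite state $\rho$. Since $Z(U,V)=Z(V,U)$, the Hessian has the block form $\left(\begin{smallmatrix}\mathsf a&\mathsf b\\ \mathsf b&\mathsf a\end{smallmatrix}\right)$ with symmetric blocks, and $\chi(W,\cdot)$ is the quadratic form of $\mathsf b$. By the inverse function theorem, $\OT$ is smooth near $(\rho,\rho)$, and its Hessian at this point is the inverse of the block matrix. For traceless $T$ this gives
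\[
\Delta_1(\rho+sT,\rho-sT)=s^2\bigl\langle T,\bigl((\mathsf a-\mathsf b)^{-1}-(\mathsf a+\mathsf b)^{-1}\bigr)T\bigr\rangle_{\mathrm{HS}}+O(s^3).
\]
Hence $(\mathsf a-\mathsf b)^{-1}\geq(\mathsf a+\mathsf b)^{-1}$, which means $\mathsf b\geq0$.
\end{proof}

We record a formula for $\chi$. The operator $K=W\oplus W+C$ commutes with $\Sigma$. Choose an orthonormal basis with $K\Psi_n=E_n\Psi_n$ and $\Sigma\Psi_n=\pi_n\Psi_n$, where $\pi_n=\pm1$. Put $Z=\tr e^{-K}$ and $\Lambda_{mn}=\int_0^1e^{-sE_m-(1-s)E_n}ds$. Since $A_2=\Sigma A_1\Sigma$,
\begin{equation}\label{eq:chi}
\begin{split}
Z\chi(W,A)+\frac{(\tr e^{-K}A_1)^2}{Z}&=\int_0^1\tr\bigl(e^{-sK}A_1e^{-(1-s)K}A_2\bigr)ds\\
&=\sum_{m,n}\pi_m\pi_n\Lambda_{mn}|\langle\Psi_m,A_1\Psi_n\rangle|^2 .
\end{split}
\end{equation}

\begin{lemma}[Ground state conditions]\label{lem:ground}
Let $C$ be admissible, let $\psi$ be a unit vector and let $Q$ be the projection onto $\QQ=\psi^\perp$. Then $k:=(Q\otimes Q)C(\psi\psi)$ equals $k_1rr$ for some $k_1\geq0$ and some unit vector $r\in\QQ$. If $k_1>0$, then $\langle ff,C\,rr\rangle=0$ for all $f\perp\psi,r$.
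\end{lemma}

\begin{proof}
The vector $C(\psi\psi)$ is symmetric, so it equals $c\,\psi\psi+v\psi+\psi v+k$ with $c\in\R$ and $v\in\QQ$. Neither assertion is affected by one-body terms. After subtracting $B\oplus B$ with $B=\frac c2|\psi\rangle\langle\psi|+|v\rangle\langle\psi|+|\psi\rangle\langle v|$, we have $C(\psi\psi)=k$.

Let $\ell(s)$ be an analytic curve of self-adjoint operators that annihilate $\psi$ and are positive definite on $\QQ$. The lowest eigenvalue of $\ell(s)\oplus\ell(s')$ is simple, with eigenvector $\psi\psi$. Thus the lowest eigenvalue of $\ell(s)\oplus\ell(s')+C/L$ is analytic in $(s,s',1/L)$ near zero. By the Rayleigh--Schr\"odinger expansion \cite[Chapter II]{Kat95}, the lowest eigenvalue of $L(\ell(s)\oplus\ell(s'))+C$ is
\[
E_0(s,s')=-\frac{\langle k,\xi\rangle}{L}+\frac{\langle\xi,C\xi\rangle}{L^2}+O(L^{-3}),\qquad\xi=\xi(s,s')=(\ell(s)\oplus\ell(s'))^{-1}k .
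\]
Here the inverse is taken on $\QQ\otimes\QQ$, and the expansion may be differentiated in $s$ and $s'$.

Write $\partial\partial'$ for $\partial_s\partial_{s'}$ at zero, and take $W=L\ell(0)$, $A=L\dot\ell(0)$ in \eqref{eq:chi}. The spectral gap of $K$ is of order $L$. Up to exponentially small errors, $\chi(W,A)$ therefore equals
\[
2\sum_{n\neq0}\frac{\pi_0\pi_n|\langle\Psi_0,A_1\Psi_n\rangle|^2}{E_n-E_0}=-\partial\partial'E_0 .
\]
Letting $L\to\infty$ in Lemma \ref{lem:hessian}, we obtain
\begin{equation}\label{eq:orders}
\partial\partial'\langle k,\xi\rangle\geq0,\qquad\text{and}\qquad\partial\partial'\langle\xi,C\xi\rangle\leq0\ \text{ if }\ \partial\partial'\langle k,\xi\rangle=0 .
\end{equation}

First take $\ell(s)=Q+sT$ with $T\in H(\QQ)$. Then $\partial\partial'\langle k,\xi\rangle=\frac14\langle k,(T\otimes T)k\rangle$. By the Takagi factorisation, $k=\sum_jk_jf_jf_j$ with orthonormal $f_j\in\QQ$ and $k_1\geq k_2\geq\dots\geq0$. The choice $T=i|f_1\rangle\langle f_2|-i|f_2\rangle\langle f_1|$ gives $-2k_1k_2\geq0$. This proves the first assertion.

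Now let $k_1>0$ and let $f\perp\psi,r$ be a unit vector. For $0<\vartheta<\pi/2$ put
\[
g_1=\sin\vartheta\;r+\cos\vartheta\;f,\qquad g_2=\cos\vartheta\;r-\sin\vartheta\;f,
\]
so that $r=\sin\vartheta\,g_1+\cos\vartheta\,g_2$. Let $\ell$ have the eigenvalues $\sin^2\vartheta$ and $\cos^2\vartheta$ on $g_1$ and $g_2$, and let it be the identity on the rest of $\QQ$. Then
\[
\xi_\vartheta:=(\ell\oplus\ell)^{-1}k=k_1\Bigl(\tfrac12g_1g_1+\tfrac12g_2g_2+\sin\vartheta\cos\vartheta\,(g_1g_2+g_2g_1)\Bigr),
\]
which tends to $\frac{k_1}2(ff+rr)$ as $\vartheta\to0$.

Take $\ell(s)=u_s\ell u_s^\dagger$ with $u_s=\exp(is|r\rangle\langle r|)$. Then $\xi=e^{-i(s+s')}(u_s\otimes u_{s'})\xi_\vartheta$, and $\langle k,\xi\rangle$ is constant. So $\partial\partial'\langle\xi,C\xi\rangle\leq0$ by \eqref{eq:orders}. The left-hand side is a fixed quadratic form evaluated at $\xi_\vartheta$, and we may let $\vartheta\to0$. Since $(u_s\otimes u_{s'})(ff+rr)=ff+e^{i(s+s')}rr$, the result is $\re\langle ff,C\,rr\rangle\geq0$. The phase of $f$ is arbitrary, so this matrix element vanishes.
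\end{proof}

\begin{lemma}[The cost on the symmetric subspace]\label{lem:sym}
If $d\geq3$ and $C$ is admissible, then $C\sim\eta\Pi_\omega+C_-$ with $\eta\in\R$, a unit vector $\omega$, and $C_-=P_-C_-P_-$.
\end{lemma}

\begin{proof}
Identify $\HH$ with $\CC^d$ and consider the bigraded ring $\mathcal R=\CC[z,\psi]/(z^\top\psi)$ in $2d$ variables. It is the coordinate ring of a quadric of rank $2d\geq5$, and hence a unique factorisation domain \cite[Exercise II.6.5]{Har77}. Its units are the non-zero constants, and factors of bihomogeneous elements are bihomogeneous. Let
\[
q(z,\psi)=(z\otimes z)^\top C(\psi\otimes\psi)\in\mathcal R .
\]
With $z=\bar\phi$, this is the function $\langle\phi\phi,C\psi\psi\rangle$ on orthogonal pairs $\phi\perp\psi$.

We claim that $q$ is a square. Suppose that $q(z_0,\psi_0)\neq0$ at a point with $z_0^\top\psi_0=0$. Choose $\nu$ with $\nu^\top\psi_0=1$ and put $N=z_0\nu^\top-\nu z_0^\top$. Then $(N\psi)^\top\psi=0$ for all $\psi$, and $N\psi_0=z_0$. The first assertion of Lemma \ref{lem:ground} yields
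\[
q(z,\psi)\,q(N\psi,\psi)=\bigl((z\otimes N\psi)^\top C(\psi\otimes\psi)\bigr)^2\qquad\text{in }\mathcal R .
\]
The second factor on the left is non-zero and has degree zero in $z$. Hence every prime of positive degree in $z$ divides $q$ to an even power. The conjugate-linear automorphism $p(z,\psi)\mapsto\overline{p(\bar\psi,\bar z)}$ fixes $q$ and exchanges the two degrees, so the same holds for all primes.

Thus $q=(z^\top R\psi)^2$ for a traceless matrix $R$. Applying the automorphism again gives $R^\dagger=\pm R$. After multiplying $R$ by $i$ if necessary, we have $R\in H(\HH)$ and, with a fixed sign,
\[
\langle\phi\phi,C\psi\psi\rangle=\pm\langle\phi,R\psi\rangle^2\qquad\text{for all }\phi\perp\psi .
\]
If $q=0$, this holds with $R=0$.

Suppose that $R$ has three distinct eigenvalues. Choose a unit vector $\psi$ such that $\psi,R\psi,R^2\psi$ are independent, and orthonormalise them to $\psi,r,f$. Then $k$ in Lemma \ref{lem:ground} is a non-zero multiple of $rr$, while $\langle f,Rr\rangle\neq0$. This contradicts that lemma. So $R$ has at most two distinct eigenvalues. The same applies to every compression of $R$, because compressions of $C$ are admissible.

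If $R$ had two eigenspaces containing orthonormal pairs $x_1,x_2$ and $y_1,y_2$, its compression to the span of $x_1,y_1,x_2+y_2$ would have three distinct eigenvalues. Therefore $R$ is a real combination of $\id$ and some $|\omega\rangle\langle\omega|$.

For a suitable $\eta\in\R$, the operator $C'=C-\eta\Pi_\omega$ now satisfies $\langle\phi\phi,C'\psi\psi\rangle=0$ whenever $\phi\perp\psi$. The corresponding polynomial is divisible by $z^\top\psi$, so $\langle\phi\phi,C'\psi\psi\rangle=2\langle\phi,\psi\rangle\langle\phi,B\psi\rangle$ for all $\phi,\psi$ and some matrix $B$. Self-adjointness of $C'$ gives $B\in H(\HH)$. The vectors $\psi\psi$ span the symmetric subspace, and $C'-B\oplus B$ commutes with $\Sigma$. Hence $C'-B\oplus B$ vanishes on that subspace.
\end{proof}

\begin{lemma}[The cost on the antisymmetric subspace]\label{lem:asym}
Let $d\geq3$ and let $C=\eta\Pi_\omega+C_-$ be admissible, where $C_-=P_-C_-P_-$. Then $C_-=\kappa P_-$ for some $\kappa\in\R$.
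\end{lemma}

\begin{proof}
Fix a unit vector $\psi\perp\omega$ and a two-dimensional subspace $\QQ\perp\psi$ with projection $Q$. We compress the problem to $\CC\psi+\QQ$. Define isometries $J_\pm x=(x\psi\pm\psi x)/\sqrt2$ on $\QQ$. Then $C(\psi\psi)=0$ and $CJ_+=0$. We show that $G=J_-^\dagger CJ_-$ is a multiple of the identity.

Let $w,A\in H(\QQ)$ and $W=MQ+w$. The operators $K$, $A_1$ and $A_2$ annihilate $\psi\psi$. On the orthogonal complement of this vector we have $K-M=M\,Q\otimes Q+w\oplus w+C$. There, as $M\to\infty$,
\[
e^{-s(K-M)}\longrightarrow J_+e^{-sw}J_+^\dagger+J_-e^{-s(w+G)}J_-^\dagger\qquad(0<s\leq1),
\]
with a uniform bound on the norms. Moreover $Z\to1$ and $\tr(e^{-K}A_1)=O(e^{-M})$. For signs $\pi,\pi'$ one has $J_\pi^\dagger A_1J_{\pi'}=A/2$ and $J_\pi^\dagger A_2J_{\pi'}=\pi\pi'A/2$. Thus \eqref{eq:chi} and Lemma \ref{lem:hessian} give
\begin{equation}\label{eq:dilute}
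0\leq\lim_{M\to\infty}4e^M\chi(W,A)=\int_0^1\tr(N_sAN_{1-s}A)\,ds,
\end{equation}
where $N_s=e^{-sw}-e^{-s(w+G)}$.

Suppose that $G$ is not scalar. The integral is unchanged under the substitution $(w,G)\mapsto(w+G,-G)$, so in refuting \eqref{eq:dilute} we may assume that $G$ has a positive eigenvalue. Slightly rotating an eigenbasis gives an orthonormal basis $x,y$ of $\QQ$ such that $g=\langle x,Gx\rangle$ and $\gamma=|\langle y,Gx\rangle|^2$ satisfy $0<\gamma<2g$.

Take $A=|x\rangle\langle x|$ and $w=LA$ with $L\to\infty$. The eigenvalues of $w+G$ are $\lambda=\langle y,Gy\rangle+O(L^{-1})$ and $\lambda'=L+g+O(L^{-1})$. The squared overlap of $x$ with the first eigenvector is $\nu=\gamma L^{-2}+O(L^{-3})$. Hence
\[
\langle x,N_sx\rangle=n(s)-\nu e^{-s\lambda},\qquad n(s)=e^{-sL}-(1-\nu)e^{-s\lambda'} .
\]
We have $\int_0^1n(s)n(1-s)\,ds=O(e^{-L})$ and
\begin{align*}
\int_0^1n(s)e^{-(1-s)\lambda}ds&=e^{-\lambda}\Bigl(\frac1{L-\lambda}-\frac{1-\nu}{\lambda'-\lambda}\Bigr)+O(e^{-L})\\
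&=e^{-\lambda}gL^{-2}+O(L^{-3}).
\end{align*}
So the integral in \eqref{eq:dilute} equals $e^{-\lambda}\gamma(\gamma-2g)L^{-4}+O(L^{-5})$, which is negative for large $L$. This contradiction shows that $G$ is scalar.

Return to $\HH$. For orthonormal $x,y$, the number $\frac12\langle xy-yx,C_-(xy-yx)\rangle$ depends only on the plane they span. We have shown that it takes a single value $\kappa_\psi$ on all planes containing a given unit vector $\psi\perp\omega$. Any two such vectors lie in a common plane, so $\kappa_\psi=\kappa$ is constant. Every plane contains such a vector. It follows that $\langle xy,(C_--\kappa P_-)xy\rangle=0$ for all $x,y\in\HH$. Polarising in $x$ and in $y$ gives $C_-=\kappa P_-$.
\end{proof}

In the next proof we construct a vector $x$ that is almost absent from the lowest symmetric eigenvectors of $K$, but present in the lowest antisymmetric one. The signs in \eqref{eq:chi} then make $\chi$ negative.

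\begin{lemma}[The two terms exclude each other]\label{lem:exclude}
If $d\geq4$, $\kappa>0$ and $\eta\neq0$, then $C=\kappa P_-+\eta\Pi_\omega$ is not admissible.
\end{lemma}

\begin{proof}
By compression we may assume $d=4$. Let $L\to\infty$ and $\zeta=e^{-L}$. Implied constants depend on $\kappa$ and $\eta$ only. Choose an orthonormal basis $f_0,\dots,f_3$ in which $\omega$ has the coordinates
\[
\omega_0=\sqrt{\tfrac23(1-2\zeta^2)},\qquad\omega_1=\sqrt{\tfrac13(1-2\zeta^2)},\qquad\omega_2=\omega_3=\zeta .
\]
Let $W$ be diagonal in this basis with entries $(w_0,w_1,w_2,w_3)=(0,L,5L,6L)$.

\emph{The low spectrum.} By first-order perturbation theory, the three lowest eigenvalues of $K$ on the symmetric subspace are
\[
E_0=\tfrac49\eta+O(L^{-1}),\quad E_1=L+\tfrac49\eta+O(L^{-1}),\quad E_2=2L+\tfrac19\eta+O(L^{-1}).
\]
The eigenvalue equation gives
\[
\Psi_n=c_n\sum_{i,j}\frac{\omega_i\omega_j}{E_n-w_i-w_j}\,f_jf_i,\qquad|c_n|\leq|\eta|\qquad(n=0,1,2),
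\]
where the denominators stay away from zero because $\eta\neq0$. The lowest antisymmetric eigenvector is $\Psi_3=(f_0f_1-f_1f_0)/\sqrt2$, with $E_3=L+\kappa$. All other eigenvalues $E_n$, $n\geq4$, are at least $5L-|\eta|$.

\emph{The test vector.} Define a real vector $x=\sum_jx_jf_j$ by the partial fraction decomposition
\[
\varphi(y):=\zeta\,\frac{(y-E_0)(y-E_0+L)(y-E_1)}{y(y-L)(y-5L)(y-6L)}=\sum_{j=0}^3\frac{\omega_jx_j}{y-w_j}.
\]
The residues show that $|x_0|$ and $|x_1|$ are of exact order $\zeta/L$, while $x_2\to-6$ and $x_3\to7$.

Put $A=|x\rangle\langle x|$ and $v_n=(\langle x|\otimes\id)\Psi_n$. Then $A_1\Psi_n=x\otimes v_n$ and $\langle\Psi_m,A_1\Psi_n\rangle=\langle v_m,v_n\rangle$. For $n\leq2$,
\[
v_n=c_n\sum_i\omega_i\,\varphi(E_n-w_i)\,f_i .
\]
Each of these values of $\varphi$ is $O(\zeta/L)$, so the terms with $i\geq2$ are $O(\zeta^2)$. By construction $\varphi(E_0)=\varphi(E_0-L)=\varphi(E_1)=0$. Since $E_1-L-E_0=O(L^{-1})$, we also have $\varphi(E_1-L)=O(\zeta L^{-2})$. Therefore
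\[
\|v_0\|=O(\zeta^2),\qquad\|v_1\|=O(\zeta L^{-2}),\qquad\|v_2\|=O(\zeta),
\]
whereas $v_3=(x_0f_1-x_1f_0)/\sqrt2$ has norm of exact order $\zeta/L$.

\emph{The sum in \eqref{eq:chi}.} The terms with $m,n\geq4$ are $O(e^{-5L})$, and those with $m,n\leq3$ are $O(\zeta^4)=O(e^{-4L})$. For $m\leq3<n$ we have
\[
\Lambda_{mn}=\frac{e^{-E_m}}{E_n-E_m}+O(e^{-5L})=O(e^{-E_m}/L).
\]
Such terms are $O(e^{-4L})$ for $m=0,2$, and $O(e^{-3L}L^{-5})$ for $m=1$. Let $g(E)=0$ for $E\leq3L$ and $g(E)=(E-E_3)^{-1}$ for $E\geq4L$, with linear interpolation in between. Since $\pi_3=-1$, we obtain
\begin{equation}\label{eq:main}
Z\chi(W,A)\leq-2e^{-E_3}\langle x\otimes v_3,\Sigma g(K)\,x\otimes v_3\rangle+O(e^{-3L}L^{-5}).
\end{equation}

In the inner product, replace $x$ by $x_2f_2+x_3f_3$, and replace $\omega$ in the definition of $K$ by $\sqrt{2/3}\,f_0+\sqrt{1/3}\,f_1$. For large $L$ the function $g$ is bounded by $1$ and $1$-Lipschitz, so by \eqref{eq:lip} the error is $O(\zeta\|v_3\|^2)$. After the replacement, $K$ acts as $w_i+w_j+\kappa P_-$ on the span of $f_jf_i$ and $f_if_j$ whenever $i\leq1<j$. The inner product becomes
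\[
\frac12\sum_{i\leq1<j}x_j^2\,|\langle f_i,v_3\rangle|^2\bigl(g(w_i+w_j)-g(w_i+w_j+\kappa)\bigr).
\]
As $\kappa>0$, this is positive and of exact order $\|v_3\|^2L^{-2}$. The first term in \eqref{eq:main} is thus negative and of exact order $e^{-3L}L^{-4}$. Hence $\chi(W,A)<0$ for large $L$, and Lemma \ref{lem:hessian} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
Let $d\geq3$ and let $C$ be admissible. Lemmas \ref{lem:sym} and \ref{lem:asym} give $C\sim\kappa P_-+\eta\Pi_\omega$. Two pure states have only the product coupling, so
\[
\Delta_1(|\psi\rangle\langle\psi|,|\phi\rangle\langle\phi|)=\frac\kappa2\bigl(1-|\langle\psi,\phi\rangle|^2\bigr)-\frac\eta2\bigl(|\langle\omega,\psi\rangle|^2-|\langle\omega,\phi\rangle|^2\bigr)^2 .
\]
Taking $\psi,\phi,\omega$ orthonormal shows that $\kappa\geq0$, and that positive definiteness requires $\kappa>0$. If $\kappa=0$, the choice $\psi=\omega\perp\phi$ gives $\eta\leq0$. If $\kappa>0$ and $d\geq4$, then $\eta=0$ by Lemma \ref{lem:exclude}. This proves all necessary conditions.

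Conversely, $\kappa P_-$ with $\kappa>0$ gives a positive definite divergence by scaling and Theorem \ref{thm:swap}, whose proof does not use this section. It remains to treat $C=-\kappa\Pi_\omega=-\kappa R\otimes R$ with $R=|\omega\rangle\langle\omega|$ and $\kappa\geq0$. By \eqref{eq:dyson},
\[
Z(U,V)=\sum_{n\geq0}\kappa^n\int_{T_n}\Phi_U(s)\Phi_V(s)\,ds,\qquad\Phi_U(s)=\tr\bigl(e^{s_0U}Re^{s_1U}\cdots Re^{s_nU}\bigr).
\]
Each $\Phi_U(s)$ is real, being either $\tr e^U$ or a product of numbers of the form $\langle\omega,e^{uU}\omega\rangle$ with $u\geq0$. The Cauchy--Schwarz inequality gives $Z(U,V)^2\leq Z(U,U)Z(V,V)$. Now \eqref{eq:self} yields $\Delta_1\geq0$.
\end{proof}

\section{Proof of Theorem \ref{thm:swap} and Proposition \ref{prop:transposed}}

Let $C=P_-$ and let $\rho,\sigma$ be positive definite. We put
\[
t=\frac1{2\eps},\qquad\theta=\tanh t,\qquad h=\|\sqrt\rho-\sqrt\sigma\|_\F,\qquad\DD=2t\,\Delta_\eps(\rho,\sigma).
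\]
Note that $e^{t\Sigma}=(1+\theta\Sigma)\cosh t$ and $\|\rho-\sigma\|_\F\leq2h$. For $J=\OT/\eps-t+\log\cosh t$, duality reads
\begin{equation}\label{eq:J}
\begin{split}
J(\rho,\sigma)&=\min_{\Gamma\mapsto(\rho,\sigma)}\bigl(S(\Gamma)-t\tr(\Sigma\Gamma)+\log\cosh t\bigr)\\
&=\max_{X,Y>0}\bigl(\tr(\rho\log X)+\tr(\sigma\log Y)-\mathcal Z(X,Y)+1\bigr),
\end{split}
\end{equation}
where $\mathcal Z(X,Y)=\tr\exp(\log X\oplus\log Y+t\Sigma)/\cosh t$. Since $X\otimes X$ commutes with $\Sigma$,
\begin{equation}\label{eq:Jself}
\tfrac12J(\rho,\rho)=\max_{X>0}\Bigl(\tr(\rho\log X)-\tfrac12(\tr X)^2-\tfrac\theta2\tr X^2+\tfrac12\Bigr).
\end{equation}

\begin{lemma}[Lower bounds]\label{lem:lower}
One has $\theta\|\rho-\sigma\|_\F^2\leq20\,\DD$ and $\min\{t,t^2\}\,h^2\leq660\,\DD$.
\end{lemma}

\begin{proof}
Let $X$ and $Y$ be maximisers in \eqref{eq:Jself} for $\rho$ and $\sigma$. Write $X=m\alpha$ and $Y=m'\beta$ with states $\alpha,\beta$. The optimal coupling of $\rho$ with itself is $(X\otimes X)(1+\theta\Sigma)$, so
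\[
\rho=mX+\theta X^2=m^2(\alpha+\theta\alpha^2),\qquad m^2+\theta\|X\|_\F^2=1,
\]
and likewise for $\sigma$. It follows that $m^2,m'^2\in[\frac12,1]$, that $\alpha\leq2\rho$ and $\beta\leq2\sigma$, and that
\begin{equation}\label{eq:cs}
mm'+\theta\|X\|_\F\|Y\|_\F\leq1 .
\end{equation}

Put $h'=\|\sqrt\alpha-\sqrt\beta\|_\F$. The function $g(x)=x\sqrt{1+\theta x^2}$ is $\frac3{\sqrt2}$-Lipschitz on $[0,1]$, and $\sqrt\rho$ is the projection of $g(\sqrt\alpha)$ onto the Frobenius unit ball. Hence \eqref{eq:lip} gives $h\leq\frac3{\sqrt2}h'$.

\emph{Step 1: the Frobenius term.} By \eqref{eq:J} and the Golden--Thompson inequality,
\[
\DD\geq1-\mathcal Z(X,Y)\geq1-mm'-\theta\tr(XY)=\tfrac12(m-m')^2+\tfrac\theta2\|X-Y\|_\F^2 .
\]
Since $\|\rho-\sigma\|_\F\leq|m-m'|+3\|X-Y\|_\F$, the first assertion follows.

\emph{Step 2: the Hellinger term.} Let $t_0=\min\{t,1\}$. We split off $(t-t_0)\Sigma$ by the Golden--Thompson inequality and expand the other factor by \eqref{eq:dyson}. Moving all swap operators to the right gives
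\[
\mathcal Z(X,Y)\cosh t\leq\sum_{n,k\geq0}t_0^n\frac{(t-t_0)^k}{k!}\int_{T_n}\tr\bigl((M_s\otimes M_s')\Sigma^{n+k}\bigr)ds,
\]
where $M_s=X^{s_0}Y^{s_1}X^{s_2}\cdots$ and $M_s'=Y^{s_0}X^{s_1}Y^{s_2}\cdots$.

For even $n+k$ the integrand is $\tr M_s\tr M_s'$, and for odd $n+k$ it is $\tr(M_sM_s')$. By H\"older's inequality their moduli are at most $mm'$ and $\|X\|_\F\|Y\|_\F$, respectively. By \eqref{eq:cs}, these bounds add up to at most $\cosh t$.

For $n=2$ and even $k$ we have a better bound. There the integrand equals $mm'\varphi(s_1)\varphi(1-s_1)$, where $\varphi(s)=\tr(\alpha^{1-s}\beta^s)$. This function is positive and convex, with $\varphi(0)=\varphi(1)=1$ and $\varphi(\frac12)=1-\frac12h'^2$. So the integrand is at most $mm'(1-\min\{s_1,1-s_1\}h'^2)$. Since $\int_{T_2}\min\{s_1,1-s_1\}\,ds=\frac18$,
\begin{equation}\label{eq:step2}
\DD\geq1-\mathcal Z(X,Y)\geq\frac{mm't_0^2\cosh(t-t_0)}{8\cosh t}\,h'^2\geq\frac{t_0^2h'^2}{44}.
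\end{equation}
For $t\leq1$ this gives $t^2h^2\leq198\,\DD$.

\emph{Step 3: large $t$.} Here we perturb the self-potentials. Put $P=\sqrt\rho+\sqrt\sigma$, $N=\sqrt\rho-\sqrt\sigma$ and $A=2\int_0^\infty e^{-uP}Ne^{-uP}du$. Then $AP+PA=2N$, and $\|A\|\leq1$ because $-P\leq N\leq P$. Also $2h^2=\tr(A^2P^2)+\tr(APAP)\geq\tr(A^2P^2)$. From $\rho-\sigma=\frac12(PN+NP)$ and $\rho+\sigma=\frac12(P^2+N^2)$ we find that $B=\frac t3A$ satisfies
\[
\tr B(\rho-\sigma)=\frac t3h^2,\qquad\tr B^2(\rho+\sigma)\leq\frac{t^2}6h^2 .
\]

Use $\log X+B-B^2/t$ and $\log Y-B-B^2/t$ in place of $\log X$ and $\log Y$ in \eqref{eq:J}. With $T=B_1-B_2$ and $G=(B^2\oplus B^2)/t$, the Golden--Thompson inequality gives
\begin{equation}\label{eq:step3}
\DD\geq\frac t6h^2+1-\frac{\tr\bigl((X\otimes Y)e^{t\Sigma+T-G}\bigr)}{\cosh t}.
\end{equation}
The operator $T$ anticommutes with $\Sigma$, and $G$ commutes with both. Moreover $r:=(t^2+T^2)^{1/2}\leq t+T^2/(2t)\leq t+G$. Therefore
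\[
\frac{e^{t\Sigma+T-G}}{\cosh t}=\frac{e^{-G}\cosh r}{\cosh t}+(t\Sigma+T)M,\qquad M=\frac{e^{-G}\sinh r}{r\cosh t}.
\]
The first summand lies between $0$ and $\id$, so it contributes at most $mm'$ to the last term of \eqref{eq:step3}. Since $x\mapsto\tanh(x)/x$ decreases, $0\leq M\leq\theta/t$. In the product basis built from eigenvectors of $B$, the operator $M$ is diagonal with entries $M_{ij}$. Thus $t\Sigma M$ contributes $t\sum_{i,j}M_{ij}X_{ij}Y_{ji}\leq\theta\|X\|_\F\|Y\|_\F$.

For the remaining summand put $p=\sqrt\alpha\otimes\sqrt\beta$ and $p'=\Sigma p\Sigma$. Then
\[
\|p-p'\|_\F^2\leq2h'^2,\qquad\|Tp\|_\F^2=\|Tp'\|_\F^2\leq2\tr B^2(\alpha+\beta)\leq\tfrac23t^2h^2 .
\]
The self-adjoint operator $TM$ anticommutes with $\Sigma$, so
\[
|\tr(p^2TM)|=\tfrac12\bigl|\re\tr\bigl((p-p')MT(p+p')\bigr)\bigr|\leq\tfrac2{\sqrt3}hh'\leq\sqrt6\,h'^2 .
\]
By \eqref{eq:cs} and \eqref{eq:step3} we obtain $\frac t6h^2\leq\DD+\sqrt6\,h'^2$. For $t\geq1$, \eqref{eq:step2} now gives $th^2\leq6(1+44\sqrt6)\DD\leq660\,\DD$.
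\end{proof}

\begin{lemma}[Upper bound]\label{lem:upper}
One has $\DD\leq\theta\|\rho-\sigma\|_\F^2+36\,t\theta h^2$.
\end{lemma}

\begin{proof}
Given a state $\beta$, let $\hat a$ be the unique positive definite solution of $\hat a(1+\theta\beta)\hat a=\rho$, and put $\alpha=\hat a^2/\tr\hat a^2$. Let $\hat b>0$ solve $\hat b(1+\theta\alpha)\hat b=\sigma$. The map $\beta\mapsto\hat b^2/\tr\hat b^2$ is continuous on $\mathfrak P(\HH)$, so it has a fixed point by Brouwer's theorem. At this point, taking traces shows that
\[
\tr\hat a^2=\tr\hat b^2=\mu:=(1+\theta\tr(\alpha\beta))^{-1}\in[\tfrac12,1].
\]
With $a=\sqrt\alpha$ and $b=\sqrt\beta$ we thus have $\rho=\mu a(1+\theta\beta)a$ and $\sigma=\mu b(1+\theta\alpha)b$. Equivalently,
\[
\Gamma:=\tau^{1/2}(1+\theta\Sigma)\tau^{1/2}\mapsto(\rho,\sigma),\qquad\text{where }\tau=\mu\,\alpha\otimes\beta .
\]

By \eqref{eq:hp},
\begin{align*}
S(\Gamma\|\tau)&\leq\tr\bigl(\tau(1+\theta\Sigma)(t\Sigma-\log\cosh t)\bigr)\\
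&=t\mu(\tr(\alpha\beta)+\theta)-\log\cosh t .
\end{align*}
Further, $\tr(\Sigma\Gamma)=\mu(\tr(\alpha\beta)+\theta(\tr ab)^2)$ and $1-(\tr ab)^2\leq\|a-b\|_\F^2$. Hence
\[
J(\rho,\sigma)\leq\tr(\Gamma\log\tau)+t\theta\mu\|a-b\|_\F^2 .
\]
Inserting $\sqrt\mu\,\alpha$ and $\sqrt\mu\,\beta$ in \eqref{eq:Jself} gives
\[
\tfrac12J(\rho,\rho)+\tfrac12J(\sigma,\sigma)\geq\tr(\Gamma\log\tau)-\tfrac{\theta\mu}2\|\alpha-\beta\|_\F^2 .
\]
Together,
\begin{equation}\label{eq:upper}
\DD\leq\tfrac{\theta\mu}2\|\alpha-\beta\|_\F^2+t\theta\mu\|a-b\|_\F^2 .
\end{equation}

It remains to compare $\alpha,\beta$ with $\rho,\sigma$. Expanding the products yields
\[
\tr\bigl((\rho-\sigma)(\alpha-\beta)\bigr)=\mu\|\alpha-\beta\|_\F^2+\tfrac{\theta\mu}2\bigl(\|[\alpha,b]\|_\F^2+\|[a,\beta]\|_\F^2\bigr).
\]
So $\mu\|\alpha-\beta\|_\F\leq\|\rho-\sigma\|_\F$, and the first term in \eqref{eq:upper} is at most $\theta\|\rho-\sigma\|_\F^2$.

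Let $M=(1+\theta\beta)^{1/2}$, $M'=(1+\theta\alpha)^{1/2}$ and $\tilde\sigma=\mu bM^2b$. Then $\sqrt{\tilde\sigma}=\sqrt\mu\,|Mb|$ and $\sqrt\sigma=\sqrt\mu\,|M'b|$. By \eqref{eq:lip},
\[
\|\sqrt{\tilde\sigma}-\sqrt\sigma\|_\F\leq\sqrt{2\mu}\,\|M-M'\|_\F\leq\sqrt{\mu/2}\,\|\alpha-\beta\|_\F\leq\|\rho-\sigma\|_\F\leq2h .
\]
Also $\sqrt\mu\,MaM=|\sqrt\rho\,M|$ and $\sqrt\mu\,MbM=|\sqrt{\tilde\sigma}\,M|$. Since $1\leq M\leq\sqrt2$, another application of \eqref{eq:lip} gives
\[
\sqrt\mu\,\|a-b\|_\F\leq\sqrt\mu\,\|M(a-b)M\|_\F\leq2\|\sqrt\rho-\sqrt{\tilde\sigma}\|_\F\leq6h .
\]
This bounds the second term in \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:swap}]
The map $\Gamma\mapsto S(\Gamma)-S(\tr_2\Gamma)=S(\Gamma\|\tr_2\Gamma\otimes\id)$ is convex by the joint convexity of the relative entropy. By the first line of \eqref{eq:J}, $\rho\mapsto J(\rho,\sigma)-S(\rho)$ is therefore convex. By \eqref{eq:Jself},
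\[
S(\rho)-\tfrac12J(\rho,\rho)=\min_{X>0}\Bigl(S(\rho\|X)+\tfrac12(\tr X)^2+\tfrac\theta2\tr X^2-\tfrac12\Bigr).
\]
This is a partial minimum of a jointly convex function, so it is convex in $\rho$ as well. Adding the two functions shows that $\Delta_\eps$ is convex in $\rho$, and by symmetry in $\sigma$.

Since $\theta\leq t$, Lemma \ref{lem:upper} gives $\Delta_\eps=\DD/(2t)\leq18\,\mathcal E_\eps$. If $t\leq1$, then $\frac34t\leq\theta\leq t$, and Lemma \ref{lem:lower} gives $t\mathcal E_\eps\leq(27+660)\DD$. If $t\geq1$, then $\mathcal E_\eps\leq5h^2$, and the same lemma gives $t\mathcal E_\eps\leq3300\,\DD$. In both cases $\mathcal E_\eps\leq6600\,\Delta_\eps$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:transposed}]
Write $C=\sum_{i,j}c_{ij}G_i\otimes\bar G_j$, where the $G_i$ form an orthogonal basis of $H(\HH)$ with $G_0=\id$. The hypothesis says that the real matrix $(c_{ij})$ is symmetric.

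Comparison with the product coupling shows that the optimal coupling of $(\rho,\bar\sigma)$ satisfies $S(\Gamma\|\rho\otimes\bar\sigma)\leq2\|C\|/\eps$. By Pinsker's inequality, as $\eps\to\infty$,
\[
\Delta_\eps^\top(\rho,\sigma)\longrightarrow-\tfrac12\tr\bigl(C\,(\rho-\sigma)\otimes(\bar\rho-\bar\sigma)\bigr).
\]
If this limit is always non-negative, then $(c_{ij})_{i,j\geq1}$ is negative semi-definite. Diagonalising it gives the stated form of $C$.

For the converse we may assume $\eps=1$ and $C=-2\sum_kR_k\otimes\bar R_k$. For self-adjoint $U,V,R_k,R_k'$, the expansion \eqref{eq:dyson} represents
\[
\tr\exp\Bigl(U\oplus\bar V+2\sum_kR_k\otimes\bar R_k'\Bigr)
\]
as the $L^2$ inner product of the family $2^{n/2}\tr(e^{s_0U}R_{k_1}\cdots R_{k_n}e^{s_nU})$ with the same family for $(V,R')$. So this trace obeys the Cauchy--Schwarz inequality, as in \cite{DLS78}.

Let $\rho,\sigma$ be positive definite. By symmetry and concavity there are dual maximisers $(U,\bar U)$ and $(V,\bar V)$ for $(\rho,\bar\rho)$ and $(\sigma,\bar\sigma)$. Put
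\[
y_k=\tr R_k(\rho-\sigma),\qquad R_k'=R_k+y_k,\qquad V'=V-\sum_k(2y_kR_k+y_k^2).
\]
Then $V'\oplus\bar V'+2\sum_kR_k'\otimes\bar R_k'=V\oplus\bar V-C$. Hence the families for $(U,R)$ and $(V',R')$ both have norm one. Their inner product is $Z(U',\bar V')$ with $U'=U+2\sum_ky_kR_k$, so $Z(U',\bar V')\leq1$. Duality gives
\[
\OT(\rho,\bar\sigma)\geq\tr(U'\rho)+\tr(V'\sigma)=\tfrac12\OT(\rho,\bar\rho)+\tfrac12\OT(\sigma,\bar\sigma)+\sum_ky_k^2 .\qedhere
\]
\end{proof}

\section{Examples}

Let $d\geq4$. To a symmetric cost associate the bilinear form $-\tr(C(A\otimes B))$ on traceless self-adjoint operators. It does not see one-body terms. For $\kappa P_-$ it equals $\frac\kappa2\tr(AB)$, and for $-\kappa\Pi_\omega$ it has rank at most one. By Theorem \ref{thm:class}, $\Delta_\eps$ takes negative values for every $\eps>0$ as soon as this form has rank at least two and is not a multiple of $\tr(AB)$. This applies to the following costs.

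\begin{itemize}
\item \emph{Quadratic costs} $\sum_k(R_k\otimes\id-\id\otimes R_k)^2$, if the traceless parts of the $R_k$ span a space of dimension strictly between $1$ and $d^2-1$. The cost of \cite{GMP16} on $L^2(\R)$ is built from position and momentum. Compressed to the first four Hermite functions, it has a form of rank two. Its divergence is therefore negative on some pair of finite-rank states.

\item \emph{Weighted antisymmetric costs} $\sum_{i<j}c_{ij}|\psi_{ij}\rangle\langle\psi_{ij}|$ as in \cite{FECZ22}, where $\psi_{ij}=(f_if_j-f_jf_i)/\sqrt2$ for an orthonormal basis $(f_i)$, unless all weights $c_{ij}>0$ are equal. Indeed, on the two-dimensional space of self-adjoint matrices supported in the entries $(i,j)$ and $(j,i)$, the form equals $\frac12c_{ij}\tr(AB)$.

\item \emph{Classical costs} $\sum_{i,j}|x_i-x_j|^2\,|f_if_j\rangle\langle f_if_j|$, for points $x_i\in\R^n$ that do not lie on a line. The rank of the form is the dimension of their affine span. On diagonal states $\Delta_\eps$ is the classical Sinkhorn divergence, which is non-negative by \cite{FSV+19}. Its negative values thus require off-diagonal entries.
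\end{itemize}

\appendix
\section{Matrix inequalities}\label{app}

Let $T_n=\{s\in[0,1]^{n+1}:s_0+\dots+s_n=1\}$ carry the measure $ds=ds_1\cdots ds_n$ of total mass $1/n!$. Iterating Duhamel's formula gives the Dyson expansion
\begin{equation}\label{eq:dyson}
e^{A+B}=\sum_{n\geq0}\int_{T_n}e^{s_0A}Be^{s_1A}\cdots Be^{s_nA}\,ds .
\end{equation}

The following standard facts can be found in \cite{Bha97, Car10, OP93}. For self-adjoint $A,B$, the Golden--Thompson inequality states $\tr e^{A+B}\leq\tr(e^Ae^B)$. H\"older's inequality for Schatten norms states $\|AB\|_p\leq\|A\|_q\|B\|_r$ for $1/p=1/q+1/r$. The relative entropy $S(A\|B)=\tr A(\log A-\log B)$ is jointly convex on positive operators. For states it satisfies Pinsker's inequality $S(A\|B)\geq\frac12\|A-B\|_1^2$.

By a result of Hiai and Petz \cite{HP91}, the relative entropy is bounded by the Belavkin--Staszewski entropy. For $B,M>0$ this reads
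\begin{equation}\label{eq:hp}
S(B^{1/2}MB^{1/2}\|B)\leq\tr(BM\log M).
\end{equation}

Finally, let $A,B$ be self-adjoint, let $g$ be Lipschitz on an interval containing their spectra, and let $T,T'$ be arbitrary matrices, with $|T|=(T^\dagger T)^{1/2}$. Then
\begin{equation}\label{eq:lip}
\begin{split}
\|g(A)-g(B)\|_\F&\leq\operatorname{Lip}(g)\,\|A-B\|_\F,\\
\bigl\||T|-|T'|\bigr\|_\F&\leq\sqrt2\,\|T-T'\|_\F .
\end{split}
\end{equation}
The first inequality follows by taking matrix elements between eigenvectors of $A$ and of $B$. The second is due to Araki and Yamagami \cite{AY81}.

\end{document}
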